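# WEISFEILER-LEHMAN CLASSES ARE UNIVERSAL: NO COMPLETE LOGIC FOR EXPRESSIVE GNNS, EVEN AT DEGREE THREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A logical framework for graph neural networks (GNNs) should say which first-order properties each architecture captures. On graphs of bounded degree, this is possible for message passing. We show that it becomes impossible once a network may mark a single node. The cause is a universality theorem for the Weisfeiler-Lehman (WL) tests. For every $k\ge3$, the satisfying assignments of any satisfiable Boolean circuit correspond one-to-one to the graphs in a single $k$-WL equivalence class, all of maximum degree three. Moreover, the output of a GNN on this class can be computed without knowing any of its members. It follows that Subgraph GNNs, NBFNet, SEAL and higher-order GNNs have no recursively enumerable complete first-order logic, even at degree three. Unless $\mathsf{NP}\cap\mathsf{coNP}\subseteq\mathsf{P/poly}$, some first-order properties within their separation power need networks of superpolynomial size. Finally, deciding whether 3-WL identifies a graph of maximum degree three is $\mathsf{coNP}$-complete, and polynomial-time canonical forms for 3-WL classes would collapse the polynomial hierarchy.

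## 1 INTRODUCTION

The separation power of Message Passing Neural Networks (MPNNs) is that of color refinement (K. Xu et al., 2019; Morris et al., 2019). Stronger architectures mark nodes or keep representations of node tuples, and they are usually measured against the WL hierarchy.

Logic gives a finer measure. Barceló et al. (2020) proved that the first-order node properties captured by MPNNs are those of graded modal logic. T. Xu (2025) proposed to extend this to arbitrary aggregate-combine architectures. Each architecture is translated into a grammar of formulas, which is claimed to contain every first-order property that the architecture captures.

Such completeness fails for MPNNs with readout, which recognize linear orders by comparing large degrees (Hauke & Wałęga, 2026). That obstacle disappears at bounded degree, where the grammar for MPNNs is complete. One might therefore expect the whole framework to be correct on graphs such as molecules, meshes and road networks.

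Deciding this requires understanding the *set* of graphs that a model confuses with a given graph. In the standard examples of Cai et al. (1992), its members differ by parities. We show that in general it can be the solution set of an arbitrary Boolean circuit.

**Contributions.** We prove that $k$-WL classes are universal for every $k\ge3$ (Theorem 5). A network with one marked node can verify that a graph encodes a solution, while no network with $k$ variables can tell which solution it encodes. We use this to settle, at bounded degree, the graph-level completeness question for all eight models studied by T. Xu. The two models bounded by color refinement have a complete logic. The other six have no recursively enumerable one (Theorem 8, Corollary 9). We also separate expressivity from efficient expressivity (Theorem 10), and prove hardness of identification, decoding and canonization at every fixed WL level above color refinement (Corollaries 11 and 12).

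## 2 BACKGROUND

**Notations and definitions.** Input graphs are finite, simple, undirected and unlabeled. Labeled directed graphs occur only as intermediate objects. A graph is *subcubic* if its maximum degree is at most three. We write $\simeq$ for isomorphism and $\{\!\{\cdot\}\!\}$ for multisets. The bracket $[P]$ is $1$ if $P$ holds and $0$ otherwise. The atomic type $\mathbf{atp}(\mathbf u)$ lists the equalities and adjacencies in a tuple $\mathbf u$.

**Graph neural networks.** A *$k$-variable network* is a finite sequence of representations of tuples of length at most $k$. Each is obtained from earlier ones by one of the rules

$$\chi(\mathbf u)=\mathrm{INIT}(\mathbf{atp}(\mathbf u)),\qquad \chi(\mathbf u)=\mathrm{COM}(\chi'(\mathbf u'),\chi''(\mathbf u'')),\qquad \chi(\mathbf u)=\mathrm{AGG}\{\!\{\chi'(\mathbf u,\mathbf w)\mid \mathbf w\in\mathcal V^s\}\!\}.$$

Here $\mathbf u'$ and $\mathbf u''$ select entries of $\mathbf u$ in a fixed way, and the functions are arbitrary. The output is a representation of the empty tuple. Aggregation over a neighborhood is obtained by giving non-neighbors a null value. Every architecture of T. Xu (2025) with first-order definable neighborhoods thus consists of $k$-variable networks for some $k$. We write $G\equiv_kH$ if all $k$-variable networks agree on $G$ and $H$.

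A *marked network* (You et al., 2021) starts from $\chi^{(0)}(x,y)=[x=y]$, computes

$$\chi^{(l+1)}(x,y)=\mathrm{COM}^{(l)}\big(\chi^{(l)}(x,y),\ \mathrm{AGG}^{(l)}\{\!\{\chi^{(l)}(x,z)\mid z\in\mathcal N(y)\}\!\}\big),$$

and outputs a function of $\{\!\{\chi^{(L)}(x,x)\mid x\in\mathcal V\}\!\}$. It uses three variables. We write $G\equiv_\bullet H$ if all marked networks agree on $G$ and $H$.

**First-order logic.** FO denotes first-order logic. $\mathrm C^k$ denotes its $k$-variable fragment with the quantifiers $\exists^{\ge n}$. We number the WL tests as T. Xu does, so that 3-WL has the power of 2-FWL.

**Proposition 1** (Immerman & Lander, 1990; Cai et al., 1992; Geerts & Reutter, 2022). *For $k\ge2$, we have $G\equiv_kH$ iff $G$ and $H$ satisfy the same $\mathrm C^k$ sentences, iff $k$-WL does not distinguish them. For $k=2$ this is equivalence under color refinement.*

## 3 LOGICAL EXPRESSIVITY AT BOUNDED DEGREE

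### 3.1 COMPLETE LOGIC SETS

A network *captures* a sentence on a class $\mathcal G$ if it outputs the truth value of the sentence on every graph in $\mathcal G$. The following is the graph-level form of the third requirement in Definition 2 of T. Xu (2025).

**Definition 2.** A set $\Phi$ of FO sentences is *complete* for a class $\mathcal X$ of networks on $\mathcal G$ if the following holds. An FO sentence is captured on $\mathcal G$ by a member of $\mathcal X$ iff it is equivalent on $\mathcal G$ to a member of $\Phi$.

The set of all captured sentences is trivially complete. The question is whether some complete set can be generated by a grammar, or by any algorithm.

### 3.2 THE CASE OF MESSAGE PASSING

**Proposition 3.** *Fix a degree bound. On the graphs obeying it, the Boolean combinations of sentences $\exists^{\ge n}x\,\varphi(x)$, with $\varphi$ in graded modal logic, are complete for MPNNs with readout. They are also complete for the class of all 2-variable networks.*

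Funk & Kojelis (2026) prove results of this kind for networks with readout. We include a short proof for our setting in Appendix B.1.

## 4 GRAPHS THAT HIDE A SOLUTION

**Boards.** A *port* is an edge label together with a direction, in or out. A *rule set* consists of finite sets of edge labels, node labels and bit names, and assigns to each node label a set of ports and a list of equations.

A *board* is a finite labeled directed graph without loops and with at most one edge between any two nodes. Each node has exactly one edge at each of its ports and no other edges. Each node carries one bit for each bit name, and imposes the equations of its label. An equation is quadratic over $\mathbb F_2$ and involves at most four bits, carried by the node or by its neighbors at specified ports.

A *solution* is an assignment $\alpha$ to all bits that satisfies all equations. Since $\alpha_i^2=\alpha_i$, equation $j$ can be written as

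$$Q_j(\alpha,\alpha)=\kappa_j,$$

where $Q_j$ is a bilinear form in a set $I_j$ of at most four bits. A Boolean circuit is expressed by such equations with one extra, uniquely determined bit per gate. Any single system of equations can be placed on a board with one node.

**Coordinates.** Fix $k\ge3$ and a board $B$. Take the square grid graph with $10k+1$ rows and columns. We write $v,w,p$ for its vertices, $e,f$ for its edges and $s$ for its unit squares. Fix a vertex $o$ and an edge $f_0$ at $o$. For all bits $i$ and equations $j$, introduce $\mathbb F_2$-valued coordinates

$$x_{i,e},\qquad z_{j,e,f},\qquad y_{j,s,w},\qquad y'_{j,v,s},$$

and put $x_e=(x_{i,e})_i$. The assignments to these coordinates form a group $\Gamma$ under

$$(\xi,\zeta,\eta,\eta')\cdot(x,z,y,y')=\big(\xi+x,\ (\zeta_{j,e,f}+z_{j,e,f}+Q_j(\xi_e,x_f))_{j,e,f},\ \eta+y,\ \eta'+y'\big).$$

A set of coordinates is *closed* if, along with $z_{j,e,f}$, it contains $x_{i,e}$ and $x_{i,f}$ for all $i\in I_j$. The assignments to a closed set form a group by the same formula, and restriction is a surjective homomorphism.

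**Windows.** Given parameters $\theta=(a,c,d)$ over $\mathbb F_2$, consider the constraints

$$\sum_{e\ni v}x_{i,e}=a_{i,v},\tag{1}$$

$$\sum_{f\ni w}z_{j,e,f}+\sum_{s\ni e}y_{j,s,w}=c_{j,e,w},\tag{2}$$

$$\sum_{e\ni v}\big(z_{j,e,f}+Q_j(x_e,x_f)\big)+\sum_{s\ni f}y'_{j,v,s}=d_{j,v,f}.\tag{3}$$

A *window* consists of a closed set of coordinates and some constraints. A *basic* window is the closure of one coordinate and has no constraints. The other windows are listed below, and their coordinates are the closure of those in their constraints.

- $V_{i,v}$ has constraint (1) for $(i,v)$.
- $R_{j,e,w}$ has constraint (2) for $(j,e,w)$ and those of $V_{i,w}$ for $i\in I_j$.
- $C_{j,v,f}$ has constraint (3) for $(j,v,f)$ and those of $V_{i,v}$ for $i\in I_j$.
- $K_{j,v,w}$ has the constraints of all $R_{j,e,w}$ with $e\ni v$ and all $C_{j,v,f}$ with $f\ni w$.

The number of coordinates in a window is bounded by an absolute constant. The *owner* of a window is the board node to which its index $i$ or $j$ belongs.

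The *block* of a window $W$ is the set of assignments to its coordinates that satisfy its constraints. There is one exception: in $K_{j,o,o}$, the right-hand side $d_{j,o,f_0}$ is replaced by $d_{j,o,f_0}+\kappa_j$. Let $\Delta_W$ be the set of assignments that make all left-hand sides of $W$ zero.

Put $a_v=(a_{i,v})_i$. We call $\theta$ *admissible* if, for all $j,v,w$,

$$\sum_{e\ni v}c_{j,e,w}+\sum_{f\ni w}d_{j,v,f}=Q_j(a_v,a_w)+\kappa_j[v=w=o].\tag{4}$$

Lemma 13 shows that $\Delta_W$ is a group, and that for admissible $\theta$ the block of $W$ is a left coset of it.

**The labeled graph.** For admissible $\theta$, the graph $\hat G(B,\theta)$ is the disjoint union of $B$ and all blocks. Each node $r$ in the block of $W$ has the following outgoing edges.

- A *translation* to $r\delta$, for every $\delta\in\Delta_W\setminus\{1\}$.
- An *owner edge* to the owner of $W$.
- An *arrow* to its restriction in the block of $W'$, for every other window $W'$ whose coordinates and constraints are among those of $W$. The arrow from $K_{j,o,o}$ to $C_{j,o,f_0}$ also adds $\kappa_j$ to $z_{j,f_0,f_0}$.

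A block node is labeled by the label of its owner and the name of its window relative to that owner. Its coordinate values are not recorded. An edge label records the kind of edge, the labels of both ends, the element $\delta$ of a translation, and the port of an arrow that changes owner. The number of labels is polynomial in $k$ and the size of the rule set.

**Reduction to degree three.** We apply three steps.

1. Replace the arrows from $W$ to $W'$ by a chain that forgets one coordinate at a time, the $x$-coordinates last, and then maps injectively into the block of $W'$. The nodes at each stage are the restrictions of the nodes in the block of $W$, with new labels. Treat owner edges likewise, forgetting all coordinates. Now each node has at most one outgoing and two incoming edges of each label. Number the edge labels $1,\dots,T$.
2. Replace each node by a *comb*: a path on $2T$ nodes with one tooth attached to each. Color its $4T$ nodes by their positions. An edge of label $t$ joins tooth $2t-1$ of its source to tooth $2t$ of its target. The result is an undirected, colored, subcubic graph.
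3. Subdivide every edge twice. From each subdividing node, hang a path whose length is the color of the adjacent original node, and attach two leaves to its far end. Forget the colors.

**Definition 4.** For a solution $\alpha$ of $B$, let $G(B,\alpha)$ be the resulting subcubic graph for the admissible parameters $a_v=[v=o]\,\alpha$ and $c=d=0$.

**Example.** Take the single equation $\alpha_1\alpha_2=0$. The windows $V_{1,v}$ and $V_{2,v}$ form two parity gadgets of Cai et al. (1992), whose hidden parities are $\alpha_i=\sum_va_{i,v}$. Each instance of (4) can be checked within one window. Summing all instances cancels $c$ and $d$ and leaves $\alpha_1\alpha_2=0$. So local checks exclude one of the four pairs of parities. We show next that they reveal nothing else, so this WL class has exactly three members.

## 5 ON THE EQUIVALENCE CLASSES OF GRAPH NEURAL NETWORKS

### 5.1 UNIVERSALITY

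**Theorem 5.** *Let $k\ge3$, and let $\mathcal S$ be a system of quadratic equations over $\mathbb F_2$ with at most four bits each. There are pairwise non-isomorphic subcubic graphs $G(\alpha)$, one for each solution $\alpha$, computable from $\mathcal S$ and $\alpha$ in time polynomial in $|\mathcal S|$ and $k$. For every solution $\alpha$ and every graph $H$, the following are equivalent:*

1. $H\equiv_\bullet G(\alpha)$;
2. $H\equiv_kG(\alpha)$;
3. *$H\simeq G(\beta)$ for some solution $\beta$ of $\mathcal S$.*

Thus all architectures between marked networks and $k$-WL share this equivalence class.

### 5.2 VERIFICATION AND SIMULATION

The theorem follows from two propositions about arbitrary boards. A condition on boards is *local* if it requires the ball of some fixed radius around every node to have one of a given set of isomorphism types.

**Proposition 6.** *Fix $k$, a rule set and a local condition. Let $\mathcal C$ consist of the graphs isomorphic to some $G(B,\alpha)$ with $B$ satisfying the condition.*

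*(a) The class $\mathcal C$ is FO-definable and is recognized by a marked network. On $\mathcal C$, this network can also count the board nodes of each label.*

*(b) On $\mathcal C$, the board and the bits of $\alpha$ are FO-definable. They can be recovered in polynomial time, also when the rule set is part of the input.*

*(c) If $H\equiv_\bullet G(B,\alpha)$, then $H\simeq G(B,\beta)$ for a solution $\beta$ of $B$.*

**Proposition 7.** *The output of a $k$-variable network on $G(B,\alpha)$ does not depend on the solution $\alpha$. For fixed $k$, it can be computed from $B$ and its rule set alone, in time polynomial in their size and the length of the network, given access to the network's functions.*

## 6 IMPLICATIONS

### 6.1 REGARDING EXISTING GNN MODELS

**Theorem 8.** *Let $k\ge3$. No recursively enumerable set $\Phi$ of FO sentences has both of the following properties on subcubic graphs:*

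1. *every member of $\Phi$ is invariant under $\equiv_k$;*
2. *every FO sentence captured by a marked network is equivalent to a member of $\Phi$.*

Taking $\Phi=\mathrm C^k$ shows that no fixed number of variables suffices to define what marked networks capture. The networks in the proof perform one local test and compare counts, so sum aggregation and ReLU layers suffice to implement them.

The result applies to the models in Proposition 7 of T. Xu (2025), equipped with the graph-level readout of that paper.

**Corollary 9.** *On subcubic graphs, MPNNs and 2-GNNs have the complete logic of Proposition 3. Weak and strong Subgraph GNNs, NBFNet, Local 2-GNNs, 2-FGNNs and SEAL have no recursively enumerable complete set of FO sentences.*

*Proof.* The first two models use two variables and contain MPNNs. The other six use at most four variables and contain the marked networks. Apply Proposition 3 and Theorem 8. ∎

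The completeness claim of that paper is therefore false for these six models, and no other effective grammar can repair it. The step that fails is its Lemma 25, which says that bounded counting suffices.

### 6.2 EXPRESSIVITY VERSUS EFFICIENCY

Every $\equiv_k$-invariant property is computed on $n$-node graphs by some $k$-variable network. Must this network be small when the property is easy?

Say that a family of networks, one for each $n$, has *polynomial size* if its representations are bit strings and its functions are Boolean circuits of total size $n^{O(1)}$. This covers sum-aggregation ReLU networks of polynomial depth, width and weight length.

For $k=2$, every invariant polynomial-time property has such a family. The network computes the color refinement invariant, from which an equivalent graph can be built in polynomial time (Otto, 1997). For larger $k$, even first-order properties can be hard.

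**Theorem 10.** *Let $k\ge3$ and $A\in\mathsf{NP}\cap\mathsf{coNP}$. There is an FO sentence $\varphi$, invariant under $\equiv_\bullet$ on all graphs, with the following property. If a polynomial-size family of $k$-variable networks computes $\varphi$ on subcubic graphs, then $A\in\mathsf{P/poly}$.*

In particular, for one such sentence, polynomial-size networks would yield polynomial-size circuits for factoring integers.

### 6.3 IDENTIFYING AND RECONSTRUCTING GRAPHS

An equivalence *identifies* $G$ if every graph equivalent to $G$ is isomorphic to it. For color refinement, this is decidable in polynomial time (Kiefer et al., 2015; Arvind et al., 2017).

**Corollary 11.** *For every fixed $k\ge3$, deciding whether $k$-WL identifies a subcubic graph is $\mathsf{coNP}$-complete. For some $\varepsilon>0$, it is $\mathsf{NP}$-hard to distinguish $n$-node subcubic graphs identified by 3-WL from those not identified by $\lceil n^\varepsilon\rceil$-WL.*

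Otto (1997) asked whether polynomial-time inversion and canonization extend from two variables to more. Under standard assumptions, they do not.

**Corollary 12.** *Fix $k\ge3$.*

*(a) Suppose that a polynomial-time constructible family of $k$-variable networks of polynomial size has a polynomial-time decoder, which maps its output on each subcubic graph $G$ to a graph $H\equiv_\bullet G$. Then $\mathsf P=\mathsf{NP}$.*

*(b) Suppose that a polynomial-time algorithm maps each subcubic graph to a member of its $\equiv_k$-class that depends only on the class. Then $\mathsf{NP}=\mathsf{UP}$ and the polynomial hierarchy collapses.*

## 7 LIMITATION AND CONCLUSION

**Limitation.** Our graphs are worst-case constructions and say nothing about typical data. Theorem 8 concerns graph-level outputs, and does not cover models strictly between MPNNs and marked networks. Networks with random node features are outside our model. Theorems 5 and 8 are unconditional, whereas Sections 6.2 and 6.3 rule out efficient methods only under complexity assumptions.

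**Conclusion.** Once a GNN can mark one node, its equivalence classes are as complicated as the solution sets of Boolean circuits. Several useful properties of message passing fail at this point: an effective complete logic at bounded degree and, under standard assumptions, efficient networks for easy invariant properties, efficient identification and efficient decoding.

## A RELATED WORKS

**Logical expressivity of GNNs.** The theorem of Barceló et al. (2020) rests on Otto's (2019) characterization of graded modal logic, which T. Xu (2025) seeks to generalize. The counterexamples of Hauke & Wałęga (2026) are for two variables, and by Proposition 3 such examples need unbounded degree.

**Identification.** The problem is polynomial for 3-WL on color classes of size at most four (Fuhlbrück et al., 2021), and for each fixed level on bounded abelian color classes (Lichter et al., 2025). When the level is part of the input, it is $\mathsf{coNP}$-hard (Seppelt, 2024; Lichter et al., 2025), and a recent preprint gives $\mathsf{EXPTIME}$-completeness (OpenAI, 2026). For a fixed level, the strongest earlier lower bound that we know is $\mathsf P$-hardness.

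**Borrowed ideas.** Hiding a parity and moving it away from an observer is due to Cai et al. (1992). Berkholz & Grohe (2017) encode coset constraints in graphs. Equation (4) is the cochain-level statement that a product of cohomology classes has a prescribed value, and $\Gamma$ is a Heisenberg-type group. Proposition 7 is analogous to the simulators for zero-knowledge proofs (Kilian et al., 1997). The passage from canonical forms to unique witnesses follows Fortnow & Grochow (2011). The new ingredient is a graph that enforces nonlinear equations between hidden parities without revealing them.

## B PROOF

### B.1 PROOF OF PROPOSITION 3

*Proof.* The listed sentences are captured (Barceló et al., 2020). Conversely, let a 2-variable network capture an FO sentence $\varphi$. By induction on the network, there is $L\ge1$ such that every representation is determined by the atomic type of its tuple, the $L$-round refinement colors of its entries, and the histogram of these colors. So $\varphi$ depends only on the histogram. At bounded degree there are finitely many colors, each definable in graded modal logic. It remains to show that $\varphi$ depends only on the histogram truncated at some threshold.

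An $L$-round color specifies the $(L-1)$-round color of a node and the number of its neighbors of each such color. Call a vector of color counts *balanced* if it prescribes equally many half-edges from $c$ to $c'$ as from $c'$ to $c$, and an even number when $c=c'$. Histograms are balanced.

A nonnegative balanced vector whose nonzero entries are all large enough is a histogram. Indeed, pair the half-edges. Remove each loop or repeated edge by switching it with a distant edge of the same kind, which exists because the degree is bounded. By induction on the rounds, each node receives its intended color.

Suppose that no threshold works. Then for each $n$ there are histograms $h_n,h_n'$ that agree when truncated at $n$ but disagree on $\varphi$. Pass to a subsequence on which each coordinate either is the same constant in both sequences or tends to infinity in both. Call the latter colors *frequent*. Let $Y$ realize the first $h_n$ of the subsequence.

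By Hanf's theorem (Fagin et al., 1995), there are $r,t$ such that $\varphi$ depends only on the numbers of radius-$r$ balls of each type, truncated at $t$. Take a graph $U$ with only frequent colors that contains at least $t$ balls of every type occurring in any such graph.

For large $n$, subtracting the histogram of $Y\sqcup U$ from $h_n$ and $h'_n$ leaves balanced vectors that are large on frequent colors and zero elsewhere. Let $Z,Z'$ realize them. The graphs $Y\sqcup U\sqcup Z$ and $Y\sqcup U\sqcup Z'$ agree on $\varphi$ by Hanf's theorem, yet have histograms $h_n$ and $h'_n$. This is a contradiction. ∎

### B.2 CHANGING COORDINATES

Let $\partial$ be the vertex-edge incidence matrix of the grid over $\mathbb F_2$, and let $D$ be its edge-square incidence matrix. The image of $\partial$ consists of the vectors with sum zero, and $\ker\partial=\operatorname{im}D$. For $g=(\xi,\zeta,\eta,\eta')\in\Gamma$, define $g\theta=(a',c',d')$ by

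$$\begin{aligned}a'_v&=a_v+\textstyle\sum_{e\ni v}\xi_e,\\ c'_{j,e,w}&=c_{j,e,w}+Q_j(\xi_e,a_w)+(\zeta_j\partial^{\top}+D\eta_j)_{e,w},\\ d'_{j,v,f}&=d_{j,v,f}+Q_j(a'_v,\xi_f)+(\partial\zeta_j+\eta'_jD^{\top})_{v,f}.\end{aligned}\tag{5}$$

**Lemma 13.**

*(a) For each window $W$, the set $\Delta_W$ is a subgroup. Its left cosets are exactly the nonempty solution sets obtained by varying the right-hand sides of $W$.*

*(b) All blocks are nonempty iff $\theta$ is admissible.*

*(c) If $\theta$ is admissible, so is $g\theta$, and left multiplication by $g$ is an isomorphism $\hat G(B,\theta)\to\hat G(B,g\theta)$. It extends to the subcubic graphs.*

*(d) If $(a,c,d)$ and $(a,c',d')$ are admissible, some $g$ with $\xi=0$ maps the first to the second. It is computable in polynomial time from $c+c'$ and $d+d'$.*

*(e) If $\theta$ is admissible, then $\alpha=\sum_va_v$ is a solution, and the subcubic graph of $\hat G(B,\theta)$ is isomorphic to $G(B,\alpha)$.*

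*Proof.* Left multiplication by $g$ adds $\zeta_{j,e,f}+Q_j(\xi_e,x_f)$ to $z_{j,e,f}$. By bilinearity, it adds $\zeta_{j,e,f}+Q_j(\xi_e+x_e,\xi_f)$ to $z_{j,e,f}+Q_j(x_e,x_f)$. Sum the first change over $f\ni w$ and the second over $e\ni v$, and use the constraints (1) in the window. This shows that solutions for $\theta$ are mapped to solutions for $g\theta$.

(a) By this calculation, the partition of a window's group according to the values of the left-hand sides is invariant under left multiplication. Such a partition consists of the left cosets of the part containing the identity.

(b) The constraints (1) at one or two vertices are always solvable, since each grid vertex has degree at least two. The $z$-coordinates then show that all blocks other than those of the windows $K_{j,v,w}$ are nonempty.

In $K_{j,v,w}$, fix any $x$ satisfying (1) and any $y,y'$. The remaining constraints prescribe the row and column sums of the matrix $(z_{j,e,f})_{e\ni v,f\ni w}$. They are solvable iff the two totals agree. A square has zero or two edges at any vertex, so $y$ and $y'$ cancel in these totals. Also $\sum_{e\ni v,f\ni w}Q_j(x_e,x_f)=Q_j(a_v,a_w)$. The totals therefore agree iff (4) holds.

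(c) Left multiplication maps blocks bijectively to blocks, so $g\theta$ is admissible by (b). It commutes with right translations, with restriction to closed sets, and with adding a constant to a $z$-coordinate. The coordinate sets in the chains of Section 4 are closed, so the map extends to them, and then to the subcubic graph.

(d) Fix $j$, and put $\bar c=c_j+c'_j$ and $\bar d=d_j+d'_j$. By (4), $\partial\bar c=\bar d\partial^\top$. Call this matrix $M$. Its rows and columns lie in $\operatorname{im}\partial$. Choose a matrix $P$ such that $\partial P$ is the identity on $\operatorname{im}\partial$, and set $\zeta_j=PMP^\top$. Then $\partial\zeta_j\partial^\top=M$.

Hence the columns of $\bar c+\zeta_j\partial^\top$ and the rows of $\bar d+\partial\zeta_j$ lie in $\ker\partial=\operatorname{im}D$. Solving linear systems gives $\eta_j$ and $\eta'_j$ as required by (5).

(e) Sum (4) over all $v,w$. Every term on the left occurs twice, so $Q_j(\alpha,\alpha)=\kappa_j$. For each bit, the vector $(a_{i,v}+[v=o]\alpha_i)_v$ has sum zero. So some $\xi$ changes $a_v$ into $[v=o]\alpha$. Now apply (c) and (d). ∎

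### B.3 PROOF OF PROPOSITION 6

*Proof.* With injective functions, $\chi^{(L)}(q,q)$ determines the tree of walks of length at most $L$ from $q$, together with the set of those walks that end at $q$. Call a condition on $q$ *elementary* if it is determined by these data for some fixed $L$. A marked network can check an elementary condition at every node. On subcubic graphs such a condition is FO-definable, since it depends only on a bounded ball.

*Step 1: recovering labels.* The output of the last reduction step is recognized and decoded from bounded trees of walks. The ends of the hanging paths are the nodes with two leaves. Following a path back to the first node of degree three reveals a subdividing node and a color. The nodes outside these gadgets are the original ones.

A comb is a tree with distinct colors, so prescribing the neighbors of each color forces all combs to be intact. Thus elementary conditions express that a graph encodes a labeled directed graph. Walks in that graph correspond to walks of proportional length between the first nodes of combs, and closed walks correspond to closed walks. We may therefore work with the labeled graph.

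In the labeled graph we can count walks with a given bounded sequence of labels. We can also test whether two such sequences lead from $q$ to a common node: follow the first, follow the second backwards, and look for $q$. In a board, a walk is determined by its sequence of ports. So these tests determine balls in the board up to isomorphism, and local conditions are elementary.

*Step 2: the test.* Read each chain as one arrow or owner edge. We require the following. All five conditions are elementary, and all hold in the graphs constructed in Section 4 from boards that satisfy the local condition.

1. The board nodes form a board satisfying the local condition. Every other node has exactly one outgoing edge of each prescribed kind and no others.
2. For each window $W$, its owner has exactly $|\Delta_W|$ nodes with the label of $W$. Call them the block of $W$. Translations stay in the block, and arrows end in the prescribed blocks.
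3. Translations define a free right action of $\Delta_W$. An arrow that sends $q$ to $q'$ sends $q\delta$ to $q'\delta'$, where $\delta'$ is the restriction of $\delta$.
4. For every basic window $Y$, the composite of arrows $W\to W'\to Y$ equals the arrow $W\to Y$. There is one exception: if $W\to W'$ adds $\kappa_j$ to a coordinate of $Y$, the two differ by the corresponding translation.
5. Each chain node has its prescribed in-degree. The nodes $q$ and $q\delta$ have the same image at a stage of a chain whenever $\delta$ restricts to the identity at that stage.

*Step 3: every graph passing the test lies in $\mathcal C$.* By conditions 2 and 3, each block is a single free orbit. Choose a base point in the block of each basic window with one coordinate. In every other basic block, choose a base point whose arrows lead to base points. This is possible because restriction to the $x$-coordinates is surjective. The base points identify the basic blocks with their groups.

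Give each node $q$ of any block the coordinates $r(q)$ read from its images in basic blocks. These readings are consistent by condition 4. Condition 3 gives $r(q\delta)=r(q)\delta$. So $r$ maps the block of $W$ bijectively onto a left coset of $\Delta_W$. By condition 4, the arrows act on coordinates exactly as in Section 4.

By Lemma 13(a), each block is the solution set for some right-hand sides. Read $a$ from the $V$-blocks, $c$ from the $R$-blocks and $d$ from the $C$-blocks. The arrows force every block to use these same values, with the prescribed shift in $K_{j,o,o}$. All blocks are nonempty, so $\theta=(a,c,d)$ is admissible by Lemma 13(b).

By condition 5, the preimage of a chain node in the source blocks is a union of orbits of the relevant restriction kernel, and has the size of one orbit. It is therefore one orbit, and the chains are those of Section 4. By Lemma 13(e), the graph is isomorphic to some $G(B,\alpha)$. Each board node can report its label at the first node of its comb. This proves (a).

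For (b), the decoding in Step 1 is first-order and takes polynomial time. Further, $\alpha_i=0$ iff the constraints (1) for $i$ have a common solution. This holds iff one can choose a node in each block $V_{i,v}$ so that the choices at adjacent vertices point to the same node of their shared basic block. For fixed $k$, this is an FO formula. To compute $\alpha_i$, choose base points as above and add up the values $a_{i,v}$.

For (c), apply (a) without a local condition to get $H\simeq G(B',\beta)$. With enough layers, the representation of a board node determines its rooted connected component in the board. The multisets of these rooted components agree for $B$ and $B'$, so $B'\simeq B$. ∎

### B.4 PROOF OF PROPOSITION 7

*Proof.* For every grid vertex $p$, fix a path $\pi_p$ from $o$ to $p$, with $\pi_o$ empty. Define $\theta(\alpha,p)$ by

$$a_v=[v=p]\,\alpha,\qquad c_{j,e,w}=\kappa_j[e\in\pi_p][w=o],\qquad d_{j,v,f}=\kappa_j[v=p][f\in\pi_p].$$

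Both sides of (4) equal $\kappa_j([v=w=o]+[v=w=p])$, so these parameters are admissible. Let $G^\alpha_p$ be their subcubic graph. By Lemma 13(e), it is isomorphic to $G(B,\alpha)$.

Assign the nodes created for a chain or an edge to its source. Each node of $G^\alpha_p$ then has a *kind*, which names its window or board node and its position in the gadget. It is specified by its kind and its coordinate values. Adjacency of two nodes is determined by these data, and the isomorphisms of Lemma 13(c) preserve kinds.

The *sites* of a window are the endpoints of the grid edges that index its $x$- and $z$-coordinates. There are at most ten. A node has the sites of its window, and nodes that come from the board have none. If $p$ is not a site of a kind, the nodes of that kind in $G^\alpha_p$ can be listed without knowing $\alpha$.

Call $p$ *free* for a tuple if its grid row contains no site of the tuple. A tuple of length at most $k$ has at most $10k$ sites, so some row and some column contain none. Hence a free vertex exists, and any two free vertices are joined by a path that avoids the sites.

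*Moving the solution.* Let $e=pp'$ be a grid edge. Take the element of $\Gamma$ with $\xi_e=\alpha$ and all other coordinates zero. By (5), it changes $\theta(\alpha,p)$ as follows:

- $a_v$ becomes $[v=p']\alpha$;
- $Q_j(\alpha,\alpha)$ is added to $c_{j,e,p}$ and to $d_{j,p',e}$.

Since $\alpha$ is a solution, $Q_j(\alpha,\alpha)=\kappa_j$. So the new $c$ and $d$ do not depend on $\alpha$. By Lemma 13(d), a second group element, computable without $\alpha$, takes these parameters to $\theta(\alpha,p')$.

The product of the two elements gives an isomorphism $G^\alpha_p\to G^\alpha_{p'}$. The first element changes only coordinates indexed by $e$. So on nodes that do not have $p$ as a site, this isomorphism can be computed without $\alpha$.

*The recursion.* For each representation $\chi$, we tabulate $\chi(\mathbf u)$ in $G^\alpha_p$ for all $p$ and $\mathbf u$ with $p$ free for $\mathbf u$. We show by induction that this does not require $\alpha$.

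For INIT, the atomic type is determined by kinds and coordinates. For COM, a vertex that is free for $\mathbf u$ is also free for $\mathbf u'$ and $\mathbf u''$.

For AGG, split the multiset $\{\!\{\chi'(\mathbf u,\mathbf w)\}\!\}$ according to the kinds of the entries of $\mathbf w$. For one choice of kinds, pick a vertex $p'$ that is free for $\mathbf u$ together with these kinds. Join $p$ to $p'$ by a path avoiding the sites of $\mathbf u$, and compose the isomorphisms along it. The image $\tilde{\mathbf u}$ of $\mathbf u$ is computable without $\alpha$.

The composite is a bijection on each kind. The part of the multiset under consideration therefore equals the multiset of values $\chi'(\tilde{\mathbf u},\tilde{\mathbf w})$ in $G^\alpha_{p'}$, where $\tilde{\mathbf w}$ ranges over all tuples of the chosen kinds. These values are already tabulated. Unite the parts and apply AGG.

Every vertex is free for the empty tuple, so the table contains the output. For fixed $k$, the table has polynomial size and each entry takes polynomial time. ∎

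### B.5 PROOF OF THEOREM 5

*Proof.* Put $\mathcal S$ on a one-node board $B$ and set $G(\alpha)=G(B,\alpha)$. There are polynomially many windows and labels, and blocks have bounded size, so the construction takes polynomial time. Different solutions give non-isomorphic graphs by Proposition 6(b).

Statement 3 implies statement 2 by Proposition 7. Statement 2 implies statement 1 because marked networks use three variables. Statement 1 implies statement 3 by Proposition 6(c). ∎

### B.6 PROOF OF THEOREM 8

*Proof.* An instance of Post's correspondence problem consists of morphisms $g,h:\Sigma^+\to\{1,2\}^+$. It asks whether $g(u)=h(u)$ for some $u\in\Sigma^+$. The negative instances are not recursively enumerable (Post, 1946).

Let $\operatorname{val}$ read a word with digits $1,2$ in base two. This map is injective. For $\sigma\in\Sigma$, define a substitution $\rho_\sigma$ by

$$\mathsf L\mapsto\mathsf L^{2^{|g(\sigma)|}},\qquad \mathsf M\mapsto\mathsf L^{\operatorname{val}g(\sigma)}\,\mathsf M\,\mathsf R^{\operatorname{val}h(\sigma)},\qquad \mathsf R\mapsto\mathsf R^{2^{|h(\sigma)|}}.$$

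Every image has length at least two. Applying the substitutions for the letters of $u$ in order turns $\mathsf M$ into

$$\mathsf L^{\operatorname{val}g(u)}\,\mathsf M\,\mathsf R^{\operatorname{val}h(u)}.\tag{6}$$

*Step 1: the boards.* A board has *tree nodes* and *switches*. A tree node has a type in $\{\mathsf L,\mathsf M,\mathsf R\}$ and an instruction in $\Sigma\cup\{\mathrm{stop}\}$, and may be labeled as a root. We impose the following local conditions.

- Edges labeled *next* join tree nodes with equal instructions. Their components are called *rows*.
- A node of type $\tau$ with instruction $\sigma$ has a *child* edge to the start of a next-path of distinct nodes spelling $\rho_\sigma(\tau)$. These nodes are its children. Stop nodes have no children.
- The first child of $q$ has a predecessor iff $q$ has one. The last child has a successor iff $q$ has one, and that successor is the first child of the successor of $q$.
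- Each non-root tree node is a child of exactly one node. A root is nobody's child, has no next-edges, has type $\mathsf M$, and has an instruction in $\Sigma$.
- Edges labeled *right* join switches. Edges labeled *down* lead from switches to switches or stop nodes. Every switch has an outgoing down-edge, and every stop node has an incoming one.

The children of a non-stop row form one strictly longer row, and every non-root row arises in this way. So every row descends from a root. If there is exactly one root, then the stop nodes form a single row, which spells (6) for some $u\in\Sigma^+$.

*Step 2: the equations.* A switch has two output bits $o_1,o_2$, for right and down. Its inputs $i_1,i_2$ are the corresponding outputs of its predecessors. A missing right-input is $1$, and such a switch is called a *source*. A missing down-input is $0$. We impose

$$i_1+i_2=o_1+o_2,\qquad i_1i_2=o_1o_2,$$

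and also $o_1=0$ if there is no outgoing right-edge. The displayed equations say that the inputs and outputs have equal sums as integers.

A stop node has a *mode* bit $\mu$, required to be equal along next-edges. Its input must be $1+\mu$ for type $\mathsf L$, $0$ for type $\mathsf M$, and $\mu$ for type $\mathsf R$. Unused bits are zero.

Consider a solution on a board with one root. The mode is constant. Summing over all switches gives

$$\#\text{sources}=\begin{cases}\operatorname{val}g(u)&\text{if }\mu=0,\\ \operatorname{val}h(u)&\text{if }\mu=1.\end{cases}\tag{7}$$

Let $\varphi$ say that the input is isomorphic to $G(B,\alpha)$ for such a board with exactly one root, and that the mode is $0$. This is an FO sentence by Proposition 6.

If the instance is negative, the two values in (7) always differ. Then the mode is $0$ iff the number of sources equals the number of stop nodes of type $\mathsf L$. By Proposition 6(a), a marked network captures $\varphi$.

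*Step 3: two families with decidable theories.* For $u\in\Sigma^+$ and $b\in\{0,1\}$, build a board $B_b(u)$ as follows. Take the tree for $u$, and order its stop nodes from left to right. Let $P$ be the set of stop nodes of type $\mathsf L$ if $b=0$, and of type $\mathsf R$ if $b=1$. Add a rectangular array of switches $(p,q)$, with one row for each $p\in P$ and one column for each stop node $q$. Column $q$ ends in a down-edge to $q$.

Give switch $(p,q)$ the outputs $o_1=[q<p]$ and $o_2=[q\in P,\ q\le p]$. Its inputs are then $[q\le p]$ and $[q\in P,\ q<p]$. With mode $b$, this is a solution. Call the resulting subcubic graph $G_b(u)$. The sentence $\varphi$ holds in every $G_0(u)$ and fails in every $G_1(u)$.

Name a tree node by the sequence of child positions leading to it, and a switch by a pair of such sequences. A finite automaton that reads $u$ and such names in parallel can recognize valid names, types, instructions, the child relation and the lexicographic order within a row. All edges, labels and bits of $B_b(u)$ are first-order definable from these relations.

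By Definition 4, a node of $G_b(u)$ can be named by a board node and an element of a fixed finite set. Validity and adjacency of these names are first-order definable from the board and its bits. Relations recognized by synchronous automata are effectively closed under first-order operations (Blumensath & Grädel, 2000). So for every FO sentence $\psi$, the set $\{u\mid G_b(u)\models\psi\}$ is effectively regular.

It is therefore decidable, given the instance and $\psi$, whether $\psi$ holds in all $G_0(u)$ and fails in all $G_1(u)$. In this case, say that $\psi$ *separates* the instance.

*Step 4: the contradiction.* Suppose that $\Phi$ has both properties in the theorem. If the instance is negative, then $\Phi$ contains a sentence equivalent to $\varphi$, and this sentence separates it.

If $g(u)=h(u)$, the two switch arrays have the same number of rows, so $B_0(u)\simeq B_1(u)$. Proposition 7 gives $G_0(u)\equiv_kG_1(u)$. Hence no member of $\Phi$ separates the instance.

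So an instance is negative iff some member of $\Phi$ separates it. An enumeration of $\Phi$ would enumerate the negative instances, which is impossible. ∎

### B.7 PROOF OF THEOREM 10

*Proof.* Take a nondeterministic polynomial-time machine that guesses a bit $b$. It then verifies membership in $A$ if $b=1$, and non-membership if $b=0$. Every input $u$ has an accepting run, and every accepting run has $b=[u\in A]$.

We use the standard encoding of runs by tilings (van Emde Boas, 1997). There are a finite tile set, horizontal and vertical compatibility relations, and conditions on boundary tiles, with the following property. The valid tilings of a rectangle whose top side is labeled by $u$ followed by blanks describe the accepting runs on $u$ that fit in the rectangle. We let the top-left tile record $b$.

Use boards with *right* and *down* edges, in which nodes without an incoming down-edge carry an input letter or a blank. Impose these local conditions:

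- nodes joined by a right-edge have the same down-ports;
- nodes joined by a down-edge have the same right-ports;
- right and down commute;
- in a top row, blanks are followed only by blanks.

The bits of a node encode a tile. Its equations, with extra bits for gates, enforce the compatibility and boundary conditions.

Call a node without incoming edges an *origin*. The right-path and the down-path from an origin are finite. By the local conditions, they span an image of a rectangle, with boundary ports exactly on its sides. A solution therefore induces a valid tiling of this rectangle. So in every solution, the bit $b$ at the origin equals $[u\in A]$, where $u$ is the word on its top row.

Let $\varphi$ say that the input is isomorphic to $G(B,\alpha)$ for such a board, and that $b=1$ at some origin. It is an FO sentence by Proposition 6(a,b). Its truth on $G(B,\alpha)$ depends only on $B$, so it is $\equiv_\bullet$-invariant by Proposition 6(c).

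Given $u$, build a rectangular board $B$ for $u$ of sufficient polynomial size. It has a solution $\alpha$, and $G(B,\alpha)\models\varphi$ iff $u\in A$. The number of nodes of this graph is polynomial in $|u|$ and is computable from $B$. With the networks up to that size as advice, Proposition 7 computes the output in polynomial time without $\alpha$. Hence $A\in\mathsf{P/poly}$. ∎

### B.8 PROOF OF COROLLARIES 11 AND 12

*Proof of Corollary 11.* Given a circuit $C$, form a system $\mathcal S$ whose solutions correspond bijectively to the pairs $(b,y)$ satisfying

$$(b=0\ \text{and}\ y=0)\quad\text{or}\quad(b=1\ \text{and}\ C(y)=1).$$

Let $\alpha_0$ be the solution with $b=0$, and construct $G(\alpha_0)$. By Theorem 5, 3-WL identifies this graph if $C$ is unsatisfiable. If $C$ is satisfiable, then $k$-WL does not identify it. This proves hardness for fixed $k$. Choosing $k=|\mathcal S|+3$ gives a graph with $k^{O(1)}$ nodes and proves the second statement.

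For membership in $\mathsf{coNP}$, a witness that $G$ is not identified is a graph $H\equiv_kG$ with $H\not\simeq G$. Such a graph is subcubic and has the same size as $G$. Both conditions can be checked in polynomial time, by running $k$-WL and the bounded-degree isomorphism algorithm of Luks (1982). ∎

*Proof of Corollary 12.* (a) Given a system $\mathcal S$, run the simulation of Proposition 7 on its one-node board. Apply the decoder and read an assignment using Proposition 6(b). Impose a polynomial time limit, and accept iff this produces a solution of $\mathcal S$.

If $\mathcal S$ has a solution $\alpha$, the simulation returns the true output on $G(\alpha)$. By Theorem 5, the decoded graph is isomorphic to some $G(\beta)$, and we accept. Otherwise we cannot accept. This decides an $\mathsf{NP}$-complete problem in polynomial time.

(b) Given a solution $\alpha$ of $\mathcal S$, apply the algorithm to $G(\alpha)$ and read off a solution $\beta$. By Theorem 5, $\beta$ depends only on $\mathcal S$. Consider the machine that guesses a solution $\alpha$ and accepts iff $\alpha=\beta$. It has exactly one accepting run if $\mathcal S$ is solvable, and none otherwise. Hence $\mathsf{NP}=\mathsf{UP}$.

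The same machine computes, in nondeterministic polynomial time, a single-valued function that selects a satisfying assignment for every satisfiable formula. By Hemaspaandra et al. (1996), such a function collapses the polynomial hierarchy to its second level. ∎
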